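# Sharp Convergence Criteria for Self-Consistent Field Iterations with Approximate Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract** We analyze the self-consistent field (SCF) iteration when each cycle only improves the previous orbitals by a Rayleigh–Ritz step. Suppose that this step reduces the error in the sum of the occupied eigenvalues by a factor $q^2<1$, and that linear mixing with parameter $\alpha=1-\beta$ is used. Near a nondegenerate minimizer with a spectral gap, we prove linear convergence if
$$\alpha\mu_+<\frac{2(1-\beta^2q^2)}{1+\beta(2+\beta)q^2},$$
where $\mu_+$ is the largest dielectric eigenvalue. The constant is optimal for all $\alpha$ and $q$. For $0<\alpha,q<1$ its optimality is shown by runs of the eigensolver of Hofstätter and Koch on $5\times5$ problems. Thus approximate diagonalization preserves the local convergence criterion of the undamped iteration, whereas damping can make a convergent iteration unstable. We also prove a sharp criterion for self-adjoint preconditioned mixing with a positive definite kernel, and a sharp global criterion for Lipschitz Hamiltonians with a uniform gap.

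**Keywords** Electronic structure computations; Self-consistent field iteration; Iterative diagonalization; Rayleigh–Ritz method; Density mixing

**Mathematics Subject Classification (2020)** 65F15, 65H17, 65Z05

## 1 Introduction

This paper concerns the interaction of the two iterations at the core of an electronic structure code: the *self-consistent field (SCF) cycle*, which updates the density, and the *iterative eigensolver*, which updates the orbitals. In large computations the eigensolver is not run to convergence. It starts from the previous orbitals and stops after a few steps, or after a single one [2, 13, 19]. Its error is then of the same order as the SCF error, is carried from cycle to cycle, and affects stability. We determine how much damping this requires, and we bound its effect on the convergence rate.

In [9], Hofstätter and Koch analyze the one-step method implemented in the WIEN2k code [2]. They obtain sharp first-order bounds for one step with a fixed Hamiltonian, and they show that the error of an individual eigenvector can grow. That the SCF iteration built on this step converges is supported there by experiments.

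The convergence theory of the SCF iteration, on the other hand, assumes exact diagonalization. Classical results are found in [4, 15, 18], and sharp local rates for the undamped iteration in [1]. In [5], the rate of the damped iteration is expressed through the dielectric operator, which gives the criterion $\alpha\mu_+<2$. Ref. [6] extends this analysis to sweeps over spectral clusters, again with exact spectral projectors. Global convergence at positive temperature for small damping parameters is proved in [8]. Subspace iteration for evolving matrices is studied in [17].

For a positive interaction kernel, the first-order form of our problem is a *nonlinear inexact Uzawa method*. Sufficient conditions on the inner accuracy of such methods are given in [3, 7, 10]. Our criterion uses more than the size of the inner error. It also uses the Galerkin orthogonality of the Rayleigh–Ritz step, which reduces the loss in the admissible damping from order $q$ to order $q^2$. The idea of combining quadratic constraints into a Lyapunov function comes from robust control; see [14] for its use in optimization.

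We obtain the following results.

- We find the exact worst-case stability boundary for linear mixing with Rayleigh–Ritz eigensolvers, near a nondegenerate minimizer with a gap. For small damping parameters and a fixed margin below this boundary, the convergence rate is asymptotically at least that of full diagonalization.
- We show that the method of [9] can be unstable immediately beyond the boundary. Here one orbital with a very small error supplies a search direction to another. That the columns of a block interact in this way is visible in Example 2 of [9]. We show that the self-consistent field can sustain the interaction over arbitrarily many cycles.
- We give a local criterion for preconditioned mixing with a positive definite kernel, and a global criterion under a uniform gap. Both constants are optimal.

To our knowledge, no exact stability boundary has been given before for an SCF iteration with an inexact eigensolver. We assume a fixed finite basis and integer occupations throughout. Mixing schemes with memory, such as Pulay's, are not covered.

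Section 2 describes the iteration and Section 3 states the results. Section 4 discusses three examples. The proofs are collected in Appendices A–D.

## 2 The Approximate SCF Algorithm

We work with real symmetric $n\times n$ matrices and the Frobenius norm $\|\cdot\|$. A fixed overlap matrix $S$ is removed by the substitution $H\to S^{-1/2}HS^{-1/2}$. Let $\mathcal P$ be the set of orthogonal projectors of rank $m<n$, and let
$$\mathcal D=\{D:\ 0\le D\le I,\ \operatorname{tr}D=m\}$$
be its convex hull. The Hamiltonian is the gradient $H(D)=\nabla E(D)$ of an energy $E$. For a matrix $H$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and for $D\in\mathcal D$, put
$$\delta(H,D)=\operatorname{tr}(HD)-(\lambda_1+\dots+\lambda_m)\ge0 .$$
For a projector, this is the sum of the errors of its Ritz values. We call $P_*\in\mathcal P$ a *solution* if $\delta(H(P_*),P_*)=0$.

Fix $\alpha\in(0,1]$ and write $\beta=1-\alpha$. One cycle consists of the following steps.

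- Input: $D_k\in\mathcal D$, and the projector $P_k\in\mathcal P$ onto the current orbitals.
- Form $H_k=H(D_k)$.
- Compute an improved projector $P_{k+1}\in\mathcal P$ for $H_k$.
- Set $D_{k+1}=D_k+\alpha(P_{k+1}-D_k)$.

A sequence $(D_k,P_k)$ generated in this way is called a *run*. If $H$ depends on $D$ only through the density, the last step is ordinary linear density mixing.

We use two properties of the eigensolver. In the first, $0\le q<1$.

**(C$_q$)** $\ \delta(H_k,P_{k+1})\le q^2\,\delta(H_k,P_k)$.

**(R)** $\ P_{k+1}$ projects onto $m$ lowest Ritz vectors of $H_k$ in a subspace $\mathcal V_k\supseteq\operatorname{ran}P_k$.

The spaces $\mathcal V_k$ may depend arbitrarily on the history. Thus (R) covers block Davidson steps with any preconditioner, provided that no restart occurs within a cycle.

Our principal example is the method of [9], which we call the *HK method*. It adds the vectors $H^{-1}(H-\vartheta_jI)y_j$ to the orbitals $y_j$, where $\vartheta_j$ are the Rayleigh quotients. We consider it for positive definite Hamiltonians, which can be arranged by a shift. Then
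$$\mathcal V_k=\operatorname{ran}P_k+H_k^{-1}\operatorname{ran}P_k. \tag{1}$$

## 3 The Main Results

Let $P_*$ be a solution, and choose the basis so that
$$P_*=\operatorname{diag}(I_m,0),\qquad H_*=H(P_*)=\operatorname{diag}(\Lambda_1,\Lambda_2).$$
The subscript $21$ denotes the lower left block. For $x\in\mathbb R^{(n-m)\times m}$ define
$$\iota(x)=\begin{bmatrix}0&x^T\\x&0\end{bmatrix},\qquad \Omega x=\Lambda_2x-x\Lambda_1,\qquad Kx=\big(H'(P_*)\iota(x)\big)_{21}.$$
If $\lambda_m<\lambda_{m+1}$, then $\langle x,y\rangle=\operatorname{tr}(x^T\Omega y)$ is an inner product, whose norm we denote by $|\cdot|$. The *dielectric operator*
$$A=I+\Omega^{-1}K$$
is self-adjoint for this inner product.

We call $P_*$ *regular* if $E$ is $C^3$ near $P_*$, $\lambda_m<\lambda_{m+1}$, and $A$ is positive definite. The last condition says that $P_*$ is a nondegenerate local minimizer of $E$ on $\mathcal P$ [5]. Put
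$$\mu_-=\min\{1,\lambda_{\min}(A)\},\qquad \mu_+=\max\{1,\lambda_{\max}(A)\},\qquad r_k=\|D_k-P_*\|+\|P_k-P_*\| .$$
With full diagonalization, the Jacobian of the cycle has the eigenvalues of $I-\alpha A$ together with $1-\alpha$. Its spectral radius is $\max\{1-\alpha\mu_-,\alpha\mu_+-1\}$, which is below one exactly when $\alpha\mu_+<2$.

With approximate diagonalization, the number $2$ is replaced by
$$a_*(\alpha,q)=\frac{2(1-\beta^2q^2)}{1+\beta(2+\beta)q^2}. \tag{2}$$
This function is nondecreasing in $\alpha$, and
$$a_*(0,q)=\frac{2(1-q^2)}{1+3q^2},\qquad a_*(1,q)=a_*(\alpha,0)=2 .$$

**Theorem 1** *Let $P_*$ be a regular solution.*

*(a) If $\alpha\mu_+<a_*(\alpha,q)$, there are $\bar r,C>0$ and $\sigma<1$ such that every run with (R), (C$_q$) and $r_0\le\bar r$ satisfies*
$$r_k\le C\sigma^kr_0,\qquad k\ge0. \tag{3}$$

*(b) Let $0<a_0<a_*(0,q)$ and $0<\theta<1$. There is $\alpha_0>0$, depending only on $q,a_0,\theta$, such that (a) holds with $\sigma=1-\theta\alpha\mu_-$ whenever $\alpha\le\alpha_0$ and $\alpha\mu_+\le a_0$.*

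Part (b) applies in particular when $\mu_+$ is large and strong damping is unavoidable. Full diagonalization with the same $\alpha$ then has the factor $1-\alpha\mu_-$, and $\theta$ may be taken arbitrarily close to one.

For the HK method, $q$ can be bounded in terms of the spectrum.

**Corollary 1** *Let $P_*$ be regular, let $H_*$ be positive definite, and let $\gamma=1-\lambda_m/\lambda_{m+1}$ be its relative gap. The SCF iteration with one HK step per cycle converges locally and linearly if*
$$\alpha\mu_+<a_*\Big(\alpha,\frac{1-\gamma}{1+\gamma}\Big).$$
*In particular, it does so if $\alpha=1$ and $\mu_+<2$, or if $\alpha\mu_+<2\gamma/(1-\gamma+\gamma^2)$.*

No separation between occupied eigenvalues is required.

For the converse, we call a run *escaping* if it is defined for all $k\le0$, has $P_0\ne P_*$, and satisfies $r_k\to0$ as $k\to-\infty$. Starting points arbitrarily close to the solution are then carried to a fixed distance from it. Hence the solution is unstable in the sense of Lyapunov, and (3) fails.

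**Theorem 2** *In both of the following cases there is a convex quadratic energy with $n=5$ and $m=2$ that has a regular solution with $H_*$ positive definite and an escaping run of the HK method.*

*(a) Let $0<\alpha<1$, $0<q<1$ and $a_*(\alpha,q)<a<2$. The spectrum of $\alpha A$ can be placed in any neighborhood of $a$, and every step of the escaping run satisfies (C$_q$).*

*(b) Let $c>2$, let $\gamma>0$ be sufficiently small depending on $c$, and let $\alpha$ be sufficiently small depending on $c$ and $\gamma$. The problem can be chosen with relative gap $\gamma$ and $\alpha\mu_+<c\gamma$.*

By (a), the constant (2) cannot be increased. In the remaining cases $\alpha=1$ and $q=0$, full diagonalization shows this. In (a), $q$ bounds the reduction achieved along the run, and it may be smaller than $(1-\gamma)/(1+\gamma)$. Part (b) shows that the spectral condition $\alpha\mu_+<2\gamma/(1-\gamma+\gamma^2)$ is also sharp to leading order as $\gamma\to0$.

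Next we consider preconditioned mixing. Let
$$E(D)=\operatorname{tr}(H_{\rm core}D)+F(\rho(D)),$$
where $\rho$ is a linear map into a finite-dimensional space of densities. The Hamiltonian is then a function of the density. We form $H_k$ from $\rho_k$ and replace the mixing step by
$$\rho_{k+1}=\rho_k+M\big(\rho(P_{k+1})-\rho_k\big). \tag{4}$$
Let $I-B$ be the Jacobian, at $\rho_*=\rho(P_*)$, of the map from input to output density with full diagonalization.

**Theorem 3** *Let $P_*$ be regular, let $F$ be $C^3$ near $\rho_*$, and let the kernel $F''(\rho_*)$ be positive definite. Let $M$ be self-adjoint and positive definite for the inner product defined by this kernel. If*
$$\lambda_{\max}(MB)<\frac{2(1-q^2)}{1+3q^2},$$
*then every run of (4) with (R) and (C$_q$) that starts sufficiently close to $(\rho_*,P_*)$ converges linearly to this point. The constant is optimal among those depending only on $q$.*

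The hypothesis on $M$ holds if $M$ and the kernel are positive Fourier multipliers. An example is Kerker mixing [11] for neutral density variations in the periodic Hartree model.

The last theorem is global. It requires neither (R) nor convexity.

**Theorem 4** *Suppose that $\|H(D)-H(D')\|\le L\|D-D'\|$ on $\mathcal D$. Consider a run with (C$_q$), from any starting point, along which $\lambda_{m+1}(H_k)-\lambda_m(H_k)\ge g>0$. If*
$$\frac{\alpha L}{g}<(2-\alpha)\frac{1-q}{1+q}, \tag{5}$$
*then*
$$\sum_{k\ge0}\Big(\|P_{k+1}-D_k\|^2+\delta(H_k,P_{k+1})\Big)<\infty,$$
*and every accumulation point of $(D_k)$ is a solution. The whole sequence converges if $E$ is convex or if the solutions are isolated.*

*For every value of $\alpha L/g$ larger than the right-hand side of (5), there is a convex $2\times2$ problem with a nonconstant periodic run satisfying the other hypotheses.*

**Corollary 2** *Suppose that $H$ has Lipschitz constant $L$ on $\mathcal D$. Suppose also that every $H(D)$, $D\in\mathcal D$, is positive definite and satisfies*
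$$\lambda_{m+1}-\lambda_m\ge g>0,\qquad \frac{\lambda_m}{2\lambda_{m+1}-\lambda_m}\le q_0<1 .$$
*Use full diagonalization in the first cycle and one HK step in each later cycle. If $\alpha L/g\le(1-q_0)^{3/2}/(4\sqrt m)$, then the convergence assertions of Theorem 4 hold for every $D_0\in\mathcal D$.*

## 4 Examples

### 4.1 Example 1

Damping can destroy stability. We have $a_*(1/2,\,0.95)\approx0.728<3/4$. Theorem 2(a) therefore gives a problem, with the spectrum of $A$ close to $3/2$, for which the HK iteration is unstable at $\alpha=1/2$.

For this problem, the iteration with full diagonalization converges locally for every $\alpha\in(0,1]$. By Corollary 1, the HK iteration converges locally for $\alpha=1$ and for all sufficiently small $\alpha$. Its set of stable damping parameters is thus not an interval.

Formula (2) shows exactly when this effect is possible. For $0<\alpha<1$,
$$a_*(\alpha,q)\ge2\alpha\iff\alpha(2-\alpha)\,q^2\le1-q^2 .$$
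Hence $\mu_+<2$ guarantees local convergence for all damping parameters if and only if $q^2\le1/2$. In other words, the eigensolver must at least halve the eigenvalue error in each cycle.

### 4.2 Example 2

We show that (5) is sharp and that Theorem 1 needs (R). Let $n=2$, $m=1$, $\kappa>0$ and
$$E(D)=D_{22}+\kappa D_{21}^2,\qquad H(D)=\begin{bmatrix}0&\kappa D_{21}\\\kappa D_{21}&1\end{bmatrix}.$$
Here $g=1$, $L=\kappa$ and $\mu_+=1+\kappa$. Assume that
$$\tau:=\frac{\alpha\kappa}{2-\alpha}>\frac{1-q}{1+q}.$$

Let $P^\pm$ project onto $(\cos\varphi,\pm\sin\varphi)^T$, and put $D^\pm=(P^\pm+\beta P^\mp)/(1+\beta)$. Then $D^\mp=\beta D^\pm+\alpha P^\mp$, so the pairs $(D^\pm,P^\pm)$ form a run of period two. The lowest eigenvector of $H(D^+)$ has the angle $-\psi$, where $\tan2\psi=\tau\sin2\varphi$. By symmetry, each cycle multiplies $\delta$ by
$$\frac{\sin^2(\varphi-\psi)}{\sin^2(\varphi+\psi)} .$$
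If $\tau\le1$, this tends to $(1-\tau)^2/(1+\tau)^2<q^2$ as $\varphi\to0$. If $\tau>1$, it vanishes for $\cos2\varphi=1/\tau$. In both cases we obtain a periodic run with (C$_q$).

For $\tau\le1$, these runs come arbitrarily close to the solution. Without (R), the local bound for $\alpha\mu_+$ therefore cannot exceed $\alpha+(2-\alpha)(1-q)/(1+q)$. This is a loss of first order in $q$, whereas $a_*=2-O(q^2)$.

### 4.3 Example 3

The model used for the SCF experiments in [9], following [18], is
$$H(D)=T+c\operatorname{diag}\big(T^{-1}\rho(D)\big).$$
Here $T$ is the tridiagonal Dirichlet Laplacian, $\rho(D)$ is the diagonal of $D$, and we take $c\ge0$. The energy is convex.

Since $T^{-1}$ has positive entries, every $H(D)$ with $D\in\mathcal D$ is positive definite. It is also irreducible and tridiagonal, so its eigenvalues are simple. By compactness of $\mathcal D$, the hypotheses of Corollary 2 hold.

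Consequently, for every $c\ge0$ and all sufficiently small $\alpha$, one full diagonalization followed by single HK steps converges to the ground state from every $D_0$. The undamped iteration tested in [9] converges locally whenever $\mu_+<2$, by Corollary 1.

## 5 Conclusions

Near a regular solution, the worst-case effect of a Rayleigh–Ritz eigensolver on the stability of linear mixing is described exactly by (2). Without damping, any fixed reduction of the eigenvalue error preserves the convergence criterion of full diagonalization. With damping, the accuracy of the eigensolver limits the admissible parameter, and the method of [9] can be unstable beyond this limit. Our counterexamples are specially constructed, and they do not indicate how often such instabilities occur for physical systems.

## A Proof of Theorem 1

Throughout the appendices,
$$t=\frac{q^2}{1-q^2}.$$
Subsection A.1 collects estimates for a fixed matrix. Subsection A.2 reduces the eigensolver to two quadratic constraints. Subsection A.3 combines them into a Lyapunov function, and Subsection A.4 treats the rate.

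### A.1 Estimates for the Linear Eigenproblem

Part (i) of the next lemma is a standard gap inequality, cf. [4]. The factor in (iii) is the classical one for steepest descent, cf. [12]. We include the proofs.

**Lemma 1** *Let $H$ satisfy $\lambda_{m+1}-\lambda_m\ge g>0$, and let $\Pi$ be its spectral projector for the $m$ lowest eigenvalues.*

*(i) For $D\in\mathcal D$,*
$$\delta(H,D)\ge\frac g2\big(\|D-\Pi\|^2+m-\|D\|^2\big).$$

*(ii) For symmetric $H'$ and $P\in\mathcal P$,*
$$\sqrt{\delta(H',P)}\le\sqrt{\delta(H,P)}+\frac{\|H'-H\|}{\sqrt{2g}}.$$

*(iii) If $H$ is positive definite and $\delta=\delta(H,P)<g$, the result $P^+$ of an HK step satisfies*
$$\delta(H,P^+)\le\Big(\frac{\lambda_m}{2\lambda_{m+1}-\lambda_m}\Big)^2\frac{\delta}{1-\delta/g}.$$

*Proof* We use an eigenbasis, in which $H=\operatorname{diag}(\Lambda_1,\Lambda_2)$. Since $\operatorname{tr}D=m$,
$$\delta(H,D)=\operatorname{tr}\big((\Lambda_2-\lambda_m)D_{22}\big)+\operatorname{tr}\big((\lambda_m-\Lambda_1)(I-D_{11})\big)\ge g\operatorname{tr}D_{22}. \tag{6}$$
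Together with $2\operatorname{tr}D_{22}=\|D-\Pi\|^2+m-\|D\|^2$, this proves (i).

For (ii), let $\Pi'\in\mathcal P$ minimize $\operatorname{tr}(H'\Pi')$. Put $\ell=\|\Pi'-\Pi\|$ and $\delta=\delta(H,P)$. By (i),
$$\begin{aligned}\delta(H',P)&=\delta-\delta(H,\Pi')+\operatorname{tr}\big((H'-H)(P-\Pi')\big)\\&\le\delta-\tfrac g2\ell^2+\|H'-H\|\big(\sqrt{2\delta/g}+\ell\big).\end{aligned}$$
Maximizing over $\ell$ gives (ii).

For (iii), inequality (6) shows that the eigenvalues of $P_{22}$ and of $I-P_{11}$ are at most $\delta/g<1$. Hence $\operatorname{ran}P$ is the graph of a matrix $T$, and
$$P_{22}=TT^T(I+TT^T)^{-1},\qquad I-P_{11}=T^TT(I+T^TT)^{-1}.$$
Write $|T|^2=\sum_{j\le m<i}(\lambda_i-\lambda_j)T_{ij}^2$. The identity in (6) gives
$$(1-\delta/g)\,|T|^2\le\delta\le|T|^2,$$
and the upper bound holds for every graph.

The search space contains $(H^{-1}-(2\lambda_{m+1})^{-1}I)\operatorname{ran}P$. This is the graph of the matrix with entries
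$$\frac{\lambda_i^{-1}-(2\lambda_{m+1})^{-1}}{\lambda_j^{-1}-(2\lambda_{m+1})^{-1}}\;T_{ij}.$$
Each multiplier has modulus at most $\lambda_m/(2\lambda_{m+1}-\lambda_m)$. Since the Ritz projector minimizes the trace over the search space, (iii) follows. □

### A.2 Reduction to Two Quadratic Constraints

A projector $P$ near $P_*$ is a smooth function of $x=P_{21}$, and
$$P=P_*+\iota(x)+\operatorname{diag}(-x^Tx,\,xx^T)+O(|x|^4). \tag{7}$$

**Proposition 1** *Let $r=\|H-H_*\|+\|P-P_*\|$ be sufficiently small, and let $P^+$ result from $P$ by a step for $H$ with (R) and (C$_q$). Then $\|P^+-P_*\|=O(r)$. With $h=\Omega^{-1}H_{21}$, $x^+=P^+_{21}$ and $d=x-x^+$,*
$$\langle x^++h,d\rangle=O(r^3),\qquad |x^++h|^2\le t|d|^2+O(r^3).$$
*The constants do not depend on the search space.*

*Proof* For projectors within $O(r)$ of $P_*$, expansion (7) gives
$$\operatorname{tr}\big(H(P-P_*)\big)=|x|^2+2\langle x,h\rangle+O(r^3).$$
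The spectral projector of $H$ is among them. Therefore
$$\delta(H,P)=|x+h|^2+O(r^3). \tag{8}$$
By (C$_q$) and Lemma 1(i), $P^+$ is within $O(r)$ of $P_*$, so (8) applies to $P^+$ as well.

By (R), the columns of the residual $R=(I-P^+)HP^+$ are orthogonal to the search space. Hence $(P-P^+)R=0$. Moreover,
$$P-P^+=\iota(d)+O(r^2),\qquad R=\begin{bmatrix}0&0\\\Omega(x^++h)&0\end{bmatrix}+O(r^2).$$
Taking the trace of the product gives the first relation. It implies $|x+h|^2=|x^++h|^2+|d|^2+O(r^3)$. The second relation now follows from (8) and (C$_q$). □

For a run, define
$$x_k=(P_k)_{21},\qquad p_k=(D_k)_{21},\qquad n_k=D_k-P_*-\iota(p_k),$$
$$u_k=x_{k+1}-p_k,\qquad d_k=x_k-x_{k+1},\qquad f_k=u_k+Ap_k .$$
The mixing step gives the exact relations
$$p_{k+1}=p_k+\alpha u_k,\qquad x_k=p_k+\beta u_{k-1},\qquad d_k=\beta u_{k-1}-u_k\qquad(k\ge1). \tag{9}$$

Suppose that $r_k$ is small. Then $r_{k+1}=O(r_k)$, and (7) gives
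$$n_{k+1}=\beta n_k+O(r_k^2). \tag{10}$$
Furthermore, $\Omega^{-1}(H_k)_{21}=(A-I)p_k+O(\|n_k\|+r_k^2)$. Proposition 1 therefore yields
$$\langle f_k,d_k\rangle=O(\omega_k),\qquad |f_k|^2\le t|d_k|^2+O(\omega_k),\qquad\text{where }\ \omega_k=r_k\|n_k\|+r_k^3. \tag{11}$$
Finally, put $\zeta_k^2=|p_k|^2+|u_{k-1}|^2$. As long as $P_k$ lies in the neighborhood where (7) holds,
$$r_k\le C(\zeta_k+\|n_k\|). \tag{12}$$

### A.3 The Lyapunov Function

Let $\alpha<1$, and define
$$X=1+\alpha^2t,\qquad Y=1+(1+\beta)^2t,\qquad s=\frac{1+(1-\beta^2)t}{2},\qquad c=t+\frac{s^2}{\beta}. \tag{13}$$
Then $a_*=4s/Y$. We combine the constraints (11) into the form
$$Q(f,d)=|f|^2-2c\langle f,d\rangle-t|d|^2,$$
so that $Q(f_k,d_k)\le C\omega_k$. Set
$$V(p,v)=b_1\langle p,Ap\rangle+2b_2\langle Ap,v\rangle+b_3|v|^2,$$
$$b_1=\frac X4\Big(\frac Y\beta+\frac4\alpha\Big),\qquad b_2=\frac{X(Y-2)}4,\qquad b_3=\frac{XY}4,\qquad b_4=\frac{1+\beta}{\beta}\,b_3 .$$

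**Proposition 2** *For all $p,u,v$,*
$$\begin{aligned}Q(u+Ap,\ \beta v-u)={}&V(p+\alpha u,u)-V(p,v)\\&+|Ap+s(u-v)|^2+b_4\langle u,(a_*I-\alpha A)u\rangle .\end{aligned} \tag{14}$$
*If $\alpha\mu_+<a_*$, then $V$ is positive definite.*

*Proof* Expanding (13) gives
$$b_3=s^2+\beta^2t,\qquad X=2(s-\alpha\beta t),\qquad (1+\beta)X=2(\beta+\alpha s).$$
By these relations, the following coefficients of the two sides of (14) agree.

| Term | Left side | Right side |
|---|---|---|
| $\langle Ap,Ap\rangle$ | $1$ | $1$ |
| $2\langle Ap,u\rangle$ | $1+c$ | $\alpha b_1+b_2+s$ |
| $2\langle Ap,v\rangle$ | $-\beta c$ | $-b_2-s$ |
| $2\langle u,v\rangle$ | $\beta(t-c)$ | $-s^2$ |
| $\langle v,v\rangle$ | $-\beta^2t$ | $s^2-b_3$ |
| $\langle u,u\rangle$ | $1+2c-t$ | $b_3+s^2+b_4a_*$ |
| $\langle u,Au\rangle$ | $0$ | $\alpha(\alpha b_1+2b_2-b_4)$ |

For the comparison it is convenient to note that $\alpha b_1=1+\alpha c$, $b_2=\beta c-s$ and $b_4a_*=2s+2\alpha s^2/\beta$.

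On the eigenspace of $A$ for $\mu>0$, the form $V$ is positive definite if
$$(Y-2)^2\alpha\mu<Y(\alpha Y/\beta+4).$$
This holds because $(Y-2)^2\le Y^2$ and
$$Y\alpha\mu<4s=2+2\alpha(1+\beta)t\le2+\alpha Y/\beta .\qquad\square$$

*Proof of Theorem 1(a)* First let $\alpha<1$. Put
$$\eta=\tfrac12b_4(a_*-\alpha\mu_+),\qquad W_k=V(p_k,u_{k-1})+\eta|u_{k-1}|^2 .$$
Then $W_k$ is equivalent to $\zeta_k^2$. By (9), (11) and (14),
$$W_{k+1}-W_k\le-|Ap_k+s(u_k-u_{k-1})|^2-\eta\big(|u_k|^2+|u_{k-1}|^2\big)+C\omega_k .$$
Since $A$ is invertible, there is $c_1>0$ such that
$$W_{k+1}-W_k\le-c_1\zeta_k^2+C\omega_k. \tag{15}$$

If $\alpha=1$, then $d_k=-u_k$, and
$$\langle p_{k+1},Ap_{k+1}\rangle-\langle p_k,Ap_k\rangle=-2\langle f_k,d_k\rangle-\langle u_k,(2I-A)u_k\rangle .$$
Also $|Ap_k|^2\le2(1+t)|u_k|^2+C\omega_k$ by (11). Thus (15) holds for $W_k=\langle p_k,Ap_k\rangle+\eta|u_{k-1}|^2$ with $\eta=(2-\mu_+)/2$.

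In both cases, (10) and (12) give
$$\|n_{k+1}\|^2\le\beta^2\|n_k\|^2+Cr_k^3,$$
$$r_k\|n_k\|\le C\big(\zeta_k\|n_k\|+\|n_k\|^2\big),\qquad r_k^3\le Cr_k\big(\zeta_k^2+\|n_k\|^2\big).$$
Choose $N$ large enough to absorb the term $r_k\|n_k\|$ in (15) by Young's inequality. Then $W_k+N\|n_k\|^2$ is reduced by a fixed factor $\sigma^2<1$ whenever $r_k$ is below a fixed small number.

At $k=1$ this quantity is $O(r_0^2)$. The bound $r_{k+1}=O(r_k)$ keeps the next projector in the domain of (7), and (12) then keeps $r_{k+1}$ small. For sufficiently small $r_0$, induction proves (3). □

*Proof of Corollary 1* Choose $q\in((1-\gamma)/(1+\gamma),1)$ with $\alpha\mu_+<a_*(\alpha,q)$. By Lemma 1(iii), an HK step satisfies (C$_q$) whenever $r_k$ is small. The preceding induction uses (C$_q$) only for such steps. The two special cases follow from $a_*(1,q)=2$ and
$$a_*\Big(0,\frac{1-\gamma}{1+\gamma}\Big)=\frac{2\gamma}{1-\gamma+\gamma^2}.\qquad\square$$

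### A.4 The Convergence Rate

We prove Theorem 1(b). Let $\sigma=1-\theta\alpha\mu_-$ and $\alpha\le\min\{1/2,\,2-a_0\}$.

**Step 1** *A weighted inequality for the linear recurrence.* In this step, constants depend only on $q,a_0,\theta$.

Given any sequence $(f_k)_{k\ge1}$, solve (9) with $u_k=f_k-Ap_k$ and $p_1=u_0=0$. Write $d=\mathcal Gf$ for the result. We sum (14) and use $V\ge0$, $b_4\ge1/2$ and
$$f_k=\big[Ap_k+s(u_k-u_{k-1})\big]+(1-s)u_k+su_{k-1}.$$
This gives $c_0>0$ such that, for every $N$,
$$\sum_{k=1}^NQ\big(f_k,(\mathcal Gf)_k\big)\ge c_0\sum_{k=1}^N|f_k|^2. \tag{16}$$

On the eigenspace of $\alpha A$ for the eigenvalue $a$, the map $\mathcal G$ is convolution with
$$\phi_0=-1,\qquad\phi_1=\beta+a,\qquad\phi_j=a(\alpha-a)(1-a)^{j-2}\quad(j\ge2).$$
Put $b=|1-a|$. We have
$$1-b\ge a/C,\qquad 1-\sigma\le\theta\min\{\alpha,a\},\qquad\sigma-b\ge(1-\theta)(1-b).$$
Hence $\sum_j|\phi_j|\le C$, and
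$$\sum_j(\sigma^{-j}-1)|\phi_j|=\frac{1-\sigma}{\sigma}\left(\beta+a+\frac{a|\alpha-a|(1+\sigma-b)}{(\sigma-b)(1-b)}\right)\le C\alpha .$$
Conjugating $\mathcal G$ with the weights $\sigma^{-k}$ therefore changes it by $O(\alpha)$ in the $\ell^2$ operator norm. The coefficients of $Q$ are bounded. For $\alpha\le\alpha_0(q,a_0,\theta)$, inequality (16) thus implies
$$\sum_{k=1}^N\sigma^{-2k}Q\big(f_k,(\mathcal Gf)_k\big)\ge\frac{c_0}2\|f\|_N^2,\qquad\text{where }\ \|f\|_N^2=\sum_{k=1}^N\sigma^{-2k}|f_k|^2. \tag{17}$$

**Step 2** *Application to a run.* Constants may now depend on the problem and on $\alpha$, but not on $N$. By part (a), $\varepsilon=\sup_kr_k=O(r_0)$.

Both $\beta$ and the spectral radius of $I-\alpha A$ are smaller than $\sigma$. Equations (9) and (10) therefore give
$$\|d-\mathcal Gf\|_N\le Cr_0,\qquad\|\zeta\|_N\le C(r_0+\|f\|_N),\qquad\|n\|_N\le C(r_0+\varepsilon\|r\|_N).$$
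For small $\varepsilon$, (12) yields $\|r\|_N\le C(r_0+\|f\|_N)$. Also
$$\sum_{k=1}^N\sigma^{-2k}\omega_k\le C\big(r_0\|r\|_N+\varepsilon\|r\|_N^2\big).$$
Inserting $Q(f_k,d_k)\le C\omega_k$ into (17), we obtain
$$\frac{c_0}2\|f\|_N^2\le C\big(r_0^2+r_0\|f\|_N+\varepsilon\|f\|_N^2\big).$$
For small $r_0$ it follows that $\|f\|_N\le Cr_0$, and hence $\|r\|_N\le Cr_0$, uniformly in $N$. This proves (3) with the stated $\sigma$. □

## B Proof of Theorem 2

We construct an error that is rotated and enlarged in each cycle. For $0<\alpha<1$ and $\alpha<a<2$, put $\kappa=a/\alpha-1>0$ and
$$G(z)=\frac{z}{1-z}\Big(1+\frac{\alpha\kappa}{z-\beta}\Big)=\frac{z(z-1+a)}{(1-z)(z-\beta)}. \tag{18}$$
For $|z|\ge1$ we have $-1<G(-|z|)<0$.

### B.1 Construction of an Escaping Run

**Proposition 3** *Let $z\in\mathbb C$ with $|z|>1$, and put $G_1=G(z)$ and $G_2=G(-|z|)$. Let $0<\gamma<1$, and suppose that*
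$$\operatorname{Re}G_1>0,\qquad\nu:=\frac{\gamma}{1+G_2}\Big(1+\frac{|G_1|^2}{\operatorname{Re}G_1}\Big)<1. \tag{19}$$
*Let $q<1$ be such that*
$$t>t_0:=\frac{|G_1|^2|G_2|+G_2^2\operatorname{Re}G_1}{|G_2|+\operatorname{Re}G_1}. \tag{20}$$
*Then there is a convex quadratic problem with $n=5$, $m=2$ and a regular solution that has the following properties. The matrix $H_*$ is positive definite with relative gap $\gamma$. The spectrum of $\alpha A$ is as close to $a$ as desired. The HK method has an escaping run satisfying (C$_q$).*

The proof consists of five steps. We take
$$\Lambda_1=\operatorname{diag}\Big(\frac{1-\gamma}2,\,1-\gamma\Big),\qquad\Lambda_2=\operatorname{diag}\Big(1,\,1,\,\frac{1-\gamma}{1-\nu}\Big),$$
$$E(D)=\operatorname{tr}(H_*D)+\operatorname{tr}\big(D_{21}^T\,K(D_{21})\big),\qquad H(D)=H_*+\iota\big(K(D_{21})\big). \tag{21}$$
The symmetric operator $K$ on $\mathbb R^{3\times2}$ is chosen in Step 4, where $\nu$ is also slightly adjusted. Since $\nu>\gamma$, the last entry of $\Lambda_2$ exceeds one.

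For this energy, a cycle is a map $\Psi$ of the pair $(x,p)=(P_{21},D_{21})$. Superscripts denote columns. Column $j$ carries the inner product defined by $\Omega_j=\Lambda_2-\lambda_jI$, and we put $M_j=\Lambda_2^{-1}\Omega_j$. In particular, $M_2=\operatorname{diag}(\gamma,\gamma,\nu)$.

**Step 1** *Let $e=x+(A-I)p$, and suppose that $M_1e^{(1)}$ and $M_2e^{(2)}$ span a plane $\mathcal W$. Then*
$$\Phi(\varepsilon,x,p)=\varepsilon^{-1}\Psi(\varepsilon x,\varepsilon p)$$
*extends smoothly to a neighborhood of $(0,x,p)$. At $\varepsilon=0$ its value is*
$$x^+=x-d,\qquad p^+=\beta p+\alpha x^+, \tag{22}$$
*where $d^{(j)}$ is the $\Omega_j$-orthogonal projection of $e^{(j)}$ onto $\mathcal W$.*

For a fixed Hamiltonian, this first-order description corresponds to [9, Proposition 1].

*Proof* The projector with lower left block $\varepsilon x$ has a smooth basis $U$ with upper block $I$ and lower block $\varepsilon x+O(\varepsilon^3)$. Let $\Theta$ be the upper block of $HU$, which is invertible for small $\varepsilon$. The matrix $HU-U\Theta$ has upper block zero and lower block $\varepsilon\Omega e+O(\varepsilon^2)$. For $\varepsilon\ne0$, the search space (1) is spanned by
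$$U\quad\text{and}\quad\varepsilon^{-1}H^{-1}(HU-U\Theta).$$
These columns extend smoothly to $\varepsilon=0$, where they form a basis of $\mathbb R^2\oplus\mathcal W$.

The compression of $H_*$ to this space has a gap after its second eigenvalue. Hence the Ritz projector is smooth and equals $P_*$ at $\varepsilon=0$, which proves that $\Phi$ is smooth. To first order, membership in the search space says that the columns of $x-x^+$ lie in $\mathcal W$. The Ritz condition says that the columns of $\Omega(e-d)$ are orthogonal to $\mathcal W$ in the Euclidean sense. This proves (22). □

Identify $\mathbb R^3$ with $\mathbb C\oplus\mathbb R$, and denote the two components by the subscripts $c$ and $r$. Let $Z$ act on each column as multiplication by $z$ on $\mathbb C$ and by $-|z|$ on $\mathbb R$. Then (22) gives $(x^+,p^+)=(Zx,Zp)$ precisely if
$$x=(I-Z)^{-1}d,\qquad p=\alpha Z(Z-\beta I)^{-1}x. \tag{23}$$
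We first prescribe $d$ and $e$. Afterwards we choose $A$ so that $e=x+(A-I)p$.

**Step 2** *The second column.* Choose $d^{(2)}$ so that its complex and real components have the squared $\Omega_2$-norms $|G_2|$ and $\operatorname{Re}G_1$, respectively. Put
$$f^{(2)}=\big(G_1d^{(2)}_c,\ G_2d^{(2)}_r\big),\qquad e^{(2)}=f^{(2)}+d^{(2)}.$$
By (18) and (23), $e^{(2)}=x^{(2)}+\kappa p^{(2)}$. The choice of norms gives $\langle f^{(2)},d^{(2)}\rangle=0$. The definition of $\nu$ gives
$$\langle f^{(2)},M_2e^{(2)}\rangle=\gamma\big(|G_1|^2+\operatorname{Re}G_1\big)|G_2|+\nu G_2(1+G_2)\operatorname{Re}G_1=0 .$$
Let $\mathcal W$ be the plane that is $\Omega_2$-orthogonal to $f^{(2)}$. It contains $d^{(2)}$ and the nonzero vector $M_2e^{(2)}$. Thus $d^{(2)}$ is the projection of $e^{(2)}$ onto $\mathcal W$. Moreover, $|f^{(2)}|^2/|d^{(2)}|^2=t_0$.

**Step 3** *The first column.* Let $w$ be the cross product of $\Omega_2f^{(2)}$ and $M_2e^{(2)}$. Then $w$ and $M_2e^{(2)}$ span $\mathcal W$. For a small $\eta>0$, set $e^{(1)}=\eta M_1^{-1}w$. Let $d^{(1)}$ be its $\Omega_1$-orthogonal projection onto $\mathcal W$, and define $x^{(1)},p^{(1)}$ by (23).

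All these vectors are $O(\eta)$. Nevertheless, the plane in Step 1 is exactly $\mathcal W$ for every $\eta>0$.

**Step 4** *The interaction.* We seek $A=(1+\kappa)I+\Delta$, where $\Delta$ is small, self-adjoint, commutes with $Z$, and satisfies
$$\Delta p=\psi:=e-x-\kappa p .$$
We construct $\Delta$ separately on the complex components $\mathbb C^2$ and on the real components $\mathbb R^2$ of the two columns. Both spaces carry the weights given by $\Omega$, and adjoints are taken with these weights.

For $p\ne0$, a Hermitian solution of $\Delta p=\psi$ exists if $p^*\psi$ is real, namely
$$\Delta=\frac{\psi p^*+p\psi^*}{|p|^2}-\frac{p^*\psi}{|p|^4}\,pp^*. \tag{24}$$
Its norm is at most $3|\psi|/|p|$. On $\mathbb R^2$ the condition is automatic.

To satisfy it on $\mathbb C^2$, repeat Steps 2 and 3 with $\kappa$ replaced by $\kappa+i\xi$ in the definition of $G_1$ only, where $\xi$ is real and small. Conditions (19) and (20) persist. All data, including $\nu$, can be chosen continuously in $\xi$. Now
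$$\psi^{(2)}_c=i\xi p_c^{(2)},\qquad\psi_r^{(2)}=0,\qquad\psi^{(1)}=O(\eta).$$
Therefore, uniformly for small $\xi$,
$$\operatorname{Im}(p_c^*\psi_c)=\xi\,|p_c^{(2)}|^2+O(\eta^2).$$
Both components of $p^{(2)}$ are bounded away from zero. By the intermediate value theorem, this expression vanishes for some $\xi=O(\eta^2)$.

With this $\xi$, formula (24) gives $\Delta=O(\eta)$. It commutes with $Z$ because it preserves the two blocks and is complex linear on $\mathbb C^2$. For small $\eta$, the operator $K=\Omega(\kappa I+\Delta)$ is symmetric and positive definite. Hence (21) is convex, $P_*$ is regular, and the spectrum of $\alpha A$ is $a+O(\eta)$.

We fix $\eta$ so small that also $|e-d|^2<t|d|^2$. Since $e-d$ is orthogonal to $d$, this means
$$|e-d|^2<q^2|e|^2. \tag{25}$$
The vector $v=(x,p)$ now satisfies $\Phi(0,v)=Zv$.

**Step 5** *The nonlinear run.* We use the Lyapunov–Perron construction [16]. The orthogonal matrix $Z/|z|$ commutes with $\Lambda_2$ and $K$, and therefore with $\Psi$. Consequently
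$$v_k=\varepsilon Z^k(v+w_k),\qquad k\le0,$$
is an orbit of $\Psi$ if, for $k<0$,
$$w_{k+1}=Z^{-1}\Phi(\varepsilon|z|^k,v+w_k)-v=Jw_k+\mathcal N(\varepsilon|z|^k,w_k). \tag{26}$$
Here $J$ is a fixed matrix, $\mathcal N(\varepsilon,w)=O(|\varepsilon|+|w|^2)$, and $\partial_w\mathcal N=O(|\varepsilon|+|w|)$.

Choose $\sigma\in(1,|z|)$ that is not the modulus of an eigenvalue of $J$. Let $J_<$ and $J_>$ be the spectral parts of $J$ inside and outside the circle of radius $\sigma$. The equation $w_{k+1}=Jw_k+b_k$, $k<0$, has the solution
$$w_k=\sum_{j<k}J_<^{\,k-1-j}b_j^<-\sum_{k\le j<0}J_>^{\,k-1-j}b_j^> .$$
This solution operator is bounded for the norm $\sup_{k\le0}\sigma^{-k}|w_k|$. For small $\varepsilon>0$, the contraction principle therefore gives a solution of (26) of norm $O(\varepsilon)$.

The resulting orbit $(x_k,p_k)$ tends to zero as $k\to-\infty$, and $x_0\ne0$. Let $P_k$ be the projector determined by $x_k$, and put
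$$D_k=\alpha\sum_{j\ge0}\beta^jP_{k-j}\in\mathcal D .$$
These matrices satisfy the mixing equation, and their lower left blocks are the $p_k$. We have thus constructed an escaping run. By (8), uniformly in $k<0$,
$$\frac{\delta(H_k,P_{k+1})}{\delta(H_k,P_k)}=\frac{|e-d|^2}{|e|^2}+O(\varepsilon).$$
In view of (25), property (C$_q$) holds for small $\varepsilon$. This proves Proposition 3. □

### B.2 Choice of the Parameters

For $|z|=1$ and $y=|z-1|^2>0$, formula (18) gives
$$\operatorname{Re}G(z)=-\frac12+\frac{(a-\alpha)(1+\beta)}{2(\alpha^2+\beta y)},\qquad|G(z)|^2=\frac{a^2+(1-a)y}{y(\alpha^2+\beta y)}. \tag{27}$$

*Proof of Theorem 2(a)* As a function of $t$, the threshold $a_*=4s/Y$ decreases strictly from its value $2$ at $t=0$. Hence $a=4s/Y$ when (13) is evaluated at some $t'\in(0,t)$. With these values and $y=4/Y$,
$$a-\alpha=\frac{(1+\beta)X}{Y},\qquad\alpha^2+\beta y=\frac{(1+\beta)^2X}{Y},\qquad\frac{a^2+(1-a)y}{y}=t'\,\frac{(1+\beta)^2X}{Y}.$$
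Thus $a>\alpha$, and (27) gives $\operatorname{Re}G(z)=0$ and $|G(z)|^2=t'$.

Decrease $y$ slightly, and then move $z$ slightly outside the unit circle. This makes $\operatorname{Re}G_1$ positive and arbitrarily small. Since $a<2$, the number $G_2$ stays away from zero. Hence $t_0$ is close to $t'$, and (20) holds. Finally choose $\gamma$ so small that (19) holds, and apply Proposition 3. □

*Proof of Theorem 2(b)* Let $a=c'\gamma$ with $2<c'<c$. Choose $z$ on the unit circle with $y=a^{3/2}$. In the limit $\alpha\to0$, formula (27) gives $\operatorname{Re}G(z)=a/y-1/2>0$ and
$$1+\frac{|G(z)|^2}{\operatorname{Re}G(z)}=\frac{a^2+y-y^2/2}{y(a-y/2)}=\frac{1+O(\sqrt a)}{a}.$$
Also $1+G(-1)>1/2$. Hence $\nu\le(2/c')(1+O(\sqrt\gamma))<1$ for small $\gamma$.

The strict inequalities (19) persist for small $\alpha>0$ and for $z$ slightly outside the circle. Proposition 3, with any $q$ sufficiently close to one, completes the proof. □

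## C Proof of Theorem 3

Give the densities the inner product $(u,v)=\frac12u^TF''(\rho_*)v$, and write $|u|_M^2=(u,Mu)$ and $|u|_B^2=(u,Bu)$. Define
$$\mathcal Cx=\rho(\iota(x)),\qquad p_k=\rho_k-\rho_* .$$
Then $\Omega^{-1}(H_k)_{21}=\mathcal C^*p_k+O(|p_k|^2)$, so $B=I+\mathcal C\mathcal C^*$. With $a=\lambda_{\max}(MB)$, the hypothesis reads $a(1+4t)<2$. Furthermore,
$$I+\mathcal C\mathcal C^*\le aM^{-1},\qquad\text{and hence}\qquad M\le aI<2I. \tag{28}$$

We use the state $(p,f)=(p_k,\ x_{k+1}+\mathcal C^*p_k)$, and denote the next state by $(p^+,f^+)$. Put
$$v=\mathcal Cf-Bp,\qquad u=\mathcal Cf^+-Bp^+,\qquad d=x_{k+1}-x_{k+2}.$$
By (4) and (7), up to terms of second order in $|p|+|f|$,
$$p^+=p+Mv,\qquad f^++d=f+\mathcal C^*Mv,\qquad v-u=\mathcal Cd+Mv. \tag{29}$$
By Proposition 1, $\langle f^+,d\rangle=0$ and $|f^+|^2\le t|d|^2$ up to terms of third order. We omit third-order terms in the following computation.

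Define
$$\begin{aligned}W(p,f)&=|p|_B^2+|f|^2+2(\mathcal Cf,Mv)\\&=|p-M\mathcal Cf|_B^2+|f|^2+\big(\mathcal Cf,(2M-MBM)\mathcal Cf\big).\end{aligned}$$
This form is positive definite by (28). Substituting (29) gives
$$W(p^+,f^+)-W(p,f)=-|d|^2-2\langle f^+,d\rangle+2\big(\mathcal Cf^+,M(u+v)\big)-2(u,Mv)-|Mv|^2 .$$
By (28), $|\mathcal C^*Mw|^2\le a|w|_M^2$ for every $w$. The third term is therefore at most $2a|f^+|^2+\frac12|u+v|_M^2$. It follows that
$$W(p^+,f^+)-W(p,f)\le-(1-2at)|d|^2+\tfrac12|\mathcal Cd+Mv|_M^2-|Mv|^2 .$$
The maximum of the last two terms over $v$ is $(\mathcal Cd,M(2I-M)^{-1}\mathcal Cd)$. This is at most $\frac a2|d|^2$, because
$$\mathcal C\mathcal C^*\le aM^{-1}-I\le\tfrac a2\,(2M^{-1}-I).$$
Consequently
$$W(p^+,f^+)-W(p,f)\le-\Big(1-\frac{a(1+4t)}2\Big)|d|^2 .$$

The operator $I-MB$ is a strict contraction for $|\cdot|_B$, and $p^+=(I-MB)p+M\mathcal Cf$. Hence $|p^+|_B^2\le(1-c_1)|p|_B^2+C|f|^2$ for some $c_1>0$. Choose first $\eta_1>0$ and then $\eta_2>0$ sufficiently small. The positive definite form
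$$W+\eta_1|f|^2+\eta_2|p|_B^2$$
then decreases by a fixed multiple of $|p|^2+|f|^2$ in each cycle. Near the solution this decrease dominates the omitted terms. Linear convergence follows by induction, as in Subsection A.3.

For optimality, use the problems of Theorem 2(a) with $\rho(D)=D_{21}$ and $M=\alpha I$. Their kernels are positive definite, and $B=A$. Now let $\alpha\to0$. For $q=0$, full diagonalization shows that the constant $2$ is optimal. □

## D Proofs of Theorem 4 and Corollary 2

Let $\Pi_k$ be the spectral projector of $H_k$ for its $m$ lowest eigenvalues. Put
$$b=\frac{\alpha L}g,\qquad U_k=\|P_{k+1}-D_k\|,\qquad\varepsilon_k^2=\frac2g\,\delta(H_k,P_{k+1}),\qquad\nu_k=m-\|D_k\|^2\in[0,m].$$

*Proof of Theorem 4* Lemma 1(ii) and (C$_q$) give
$$\sqrt{\tfrac2g\,\delta(H_{k+1},P_{k+1})}\le\varepsilon_k+bU_k,\qquad\varepsilon_{k+1}\le q(\varepsilon_k+bU_k). \tag{30}$$
Let $S_N=(\sum_{k<N}U_k^2)^{1/2}$. By the triangle inequality in $\ell^2$,
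$$\Big(\sum_{k<N}\varepsilon_k^2\Big)^{1/2}\le T_N:=\vartheta S_N+\frac{\varepsilon_0}{1-q},\qquad\vartheta=\frac{qb}{1-q}. \tag{31}$$
Condition (5) is equivalent to $1+\beta-b-2\vartheta>0$, and it implies $\vartheta<1$.

The mixing step gives $\nu_{k+1}=\beta\nu_k+\alpha\beta U_k^2$. Hence
$$\sum_{k<N}\nu_k\ge\beta S_N^2-\frac m\alpha. \tag{32}$$
By the Lipschitz condition,
$$E(D_{k+1})-E(D_k)\le\alpha\big(\delta(H_k,P_{k+1})-\delta(H_k,D_k)\big)+\tfrac12\alpha^2LU_k^2 .$$
Lemma 1(i) turns this into
$$\frac2{\alpha g}\big(E(D_{k+1})-E(D_k)\big)\le\varepsilon_k^2-\|D_k-\Pi_k\|^2-\nu_k+bU_k^2. \tag{33}$$

Suppose that $S_N\to\infty$. Then $S_N\ge T_N$ for large $N$. Since $\|P_{k+1}-\Pi_k\|\le\varepsilon_k$ by Lemma 1(i), we have
$$\sum_{k<N}\|D_k-\Pi_k\|^2\ge(S_N-T_N)^2 .$$
Summing (33) and using (31) and (32), we obtain
$$\begin{aligned}\frac2{\alpha g}\big(E(D_N)-E(D_0)\big)&\le T_N^2-(S_N-T_N)^2+(b-\beta)S_N^2+\frac m\alpha\\&=-(1+\beta-b-2\vartheta)S_N^2+\frac{2\varepsilon_0}{1-q}S_N+\frac m\alpha .\end{aligned}$$
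The right-hand side tends to $-\infty$, although $E$ is bounded on $\mathcal D$. Thus $(U_k)$ is square summable, and by (31) so is $(\varepsilon_k)$.

Every accumulation point $\bar P$ of $(D_k)$ therefore lies in $\mathcal P$ and satisfies $\delta(H(\bar P),\bar P)=0$. Since $D_{k+1}-D_k\to0$, the set of accumulation points is connected. It is a single point if the solutions are isolated. If $E$ is convex, then Lemma 1(i) gives
$$E(D)\ge E(\bar P)+\delta(H(\bar P),D)\ge E(\bar P)+\tfrac g2\|D-\bar P\|^2\qquad(D\in\mathcal D).$$
So $\bar P$ is the unique minimizer, and again the whole sequence converges. The periodic runs were constructed in Example 2. □

*Proof of Corollary 2* Put $q=\sqrt{q_0}$. Then $b\le(1-q_0)/4<(1-q)/(1+q)$, so (5) holds. We show by induction that (C$_q$) holds and that
$$\varepsilon_k\le\frac{qb\sqrt{2m}}{1-q}.$$
Initially $\varepsilon_0=0$. Since $U_k\le\sqrt{2m}$, the induction hypothesis and the first inequality in (30) give
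$$\frac{\delta(H_{k+1},P_{k+1})}g\le\frac{mb^2}{(1-q)^2}\le\frac{1-q_0}4 .$$
By Lemma 1(iii), the next HK step multiplies $\delta$ by at most $q_0^2/(1-(1-q_0)/4)\le q_0=q^2$. The second inequality in (30) closes the induction, and Theorem 4 applies. □
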